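\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\def\N{\mathbb{N}}
\def\Cl{{\mathcal C}}
\def\Ns{{\mathcal N}}
\def\Al{\mathfrak{A}}
\def\ser{\mathbf{ser}}
\def\Up{\mathtt{Up}}
\def\U{\mathsf{U}}
\def\imp{\rightharpoonup}
\def\coimp{\leftharpoondown}
\def\up{{\uparrow}}
\def\dn{{\downarrow}}
\def\la{\langle}
\def\ra{\rangle}
\begin{document}
\title{Finitely many intuitionistic modal connectives:\\ a dichotomy for Horn conditions on serial frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider intuitionistic modal logics of frames without confluence conditions.
We ask when finitely many first-order definable connectives can be added to the four modal connectives of Balbiani and Gencer so that a finite calculus, whose rules preserve truth in models, derives all valid formulas of the original language.
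For the serial frames satisfying a set of connected equality-free Horn conditions on the accessibility relation, we prove that this is impossible exactly when the conditions hold in the successor relation on $\N$ and fail in the infinite binary tree.
In particular, it is impossible for $R^{-1}{\circ}R{\circ}R\subseteq R$.
With or without seriality, we prove that the original connectives are insufficient as soon as the conditions force an edge between two nodes of a tree at distance at least $2$.
For transitive frames, we show that one additional connective yields a finite calculus which is complete for the enlarged language.
\end{abstract}
Intuitionistic modal logics.
Horn conditions.
Finite axiomatizability.
First-order definable connectives.
Canonical model construction.
Locality.

\section{Introduction}

In a frame $(W,\leq,R)$ for intuitionistic modal logic, truth has to persist along the preorder $\leq$.
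There are two ways of securing this.
Fischer Servi~\cite{FischerServi} ties $R$ to $\leq$ by confluence conditions.
Wijesekera~\cite{Wijesekera} and P\v{r}enosil~\cite{Prenosil} leave the frames unrestricted and put a step along $\leq$ or $\geq$ into the truth conditions.
Balbiani and Gencer~\cite{BG} have recently carried the second approach further.
Their language has implication, co-implication and four modal connectives $\lozenge$, $\square$, $\blacklozenge$ and $\blacksquare$.
They axiomatize, among others, the logics of all frames, of serial frames and of reflexive frames, and they ask whether the logics of symmetric frames and of transitive frames are finitely axiomatizable.

Behind this question lies a more general one.
Consider the Horn-Scott-Lemmon conditions
\[
\mbox{if $tR^{m}u$ and $tR^{n}v$ then $uRv$,}
\]
which include reflexivity, symmetry, transitivity and Euclideanity.
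In classical modal logic, each of them is axiomatized by one formula~\cite{LemmonScott}.
In the setting of Fischer Servi, two formulas suffice~\cite{Lyon,PlotkinStirling,Simpson}.
Without confluence, nested connectives no longer follow consecutive steps of $R$, since a step along the preorder comes in between.
One may hope to make up for this loss with further connectives, just as $\blacklozenge$ makes it possible to define seriality.
Can the confluence conditions always be traded for a suitable finite stock of connectives?

We show that they cannot, and we locate the boundary.
We allow every connective that has a first-order truth condition and respects persistence.
We call a class of frames {\em finitizable}\/ if some finite calculus, using finitely many such connectives and rules that preserve truth in models, derives all the formulas of the original language that are valid on the class.
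Let $\Phi$ be any set of connected equality-free Horn conditions on $R$.
Our main result (Proposition~\ref{p:dichotomy}) is the following.
\begin{quote}
The class of all serial frames satisfying $\Phi$ fails to be finitizable if and only if $\Phi$ holds in the successor relation on $\N$ and fails in the child relation of the infinite binary tree.
\end{quote}
The negative half also holds without seriality.
So does the positive half for transitivity and for Euclideanity.
Thus, the frames with $R^{-1}{\circ}R\subseteq R$ are finitizable, whereas no finite choice of first-order connectives works for the frames with $R^{-1}{\circ}R{\circ}R\subseteq R$.

Two further results complete the picture.
First, additional connectives are necessary whenever $\Phi$ forces an edge between two nodes of a tree at distance at least $2$ (Proposition~\ref{p:four}).
This covers transitive frames, and it leads to a classification of all sets of Horn-Scott-Lemmon conditions on serial frames into three types (Proposition~\ref{p:hsl}).
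Second, for transitive frames, one additional connective is enough, and the calculus is then complete for the enlarged language as well (Proposition~\ref{p:five}).
For the other finitizable classes, we prove completeness for the original language only.

Finite axiomatizability with auxiliary symbols is an old topic~\cite{CraigVaught}.
The requirement that these symbols be first-order definable comes from algebraic logic.
There, Monk~\cite{Monk} proved that representable relation algebras are not finitely axiomatizable, and Bir\'o~\cite{Biro} proved that finitely many first-order definable operations do not help.
Our negative results follow Monk's method of building non-representable algebras whose small parts are representable.
In classical modal logic, Kikot~\cite{Kikot} has obtained a dichotomy concerning finite axiomatizability for a family of existential frame conditions.
The analysis of Horn conditions through the edges that they add to trees is taken from the complexity classifications in~\cite{HS,MO}, and the use of tree-like covers to control first-order formulas is in the spirit of~\cite{Otto}.
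Pairs made of a point and a set of successors go back to Wijesekera~\cite{Wijesekera}.
They also underlie the duality and the Sahlqvist theorem of de Groot, Shillito and Clouston~\cite{GSC}, which lead from axioms to frame conditions, whereas we start from the frame conditions.

Sections~\ref{s:syntax} and~\ref{s:horn} present the languages, the calculi and the Horn conditions.
Section~\ref{s:four} deals with the original connectives.
Sections~\ref{s:hilbert} and~\ref{s:cells} introduce the auxiliary connectives and their axioms, and Section~\ref{s:canonical} proves completeness.
Section~\ref{s:graded} proves the impossibility result.
The classification is assembled in Section~\ref{s:classification}.

For a binary relation $R$, we write $R^{i}$ for its $i$-th power, $R^{0}$ being the identity, and $R^{i}(s)$ for $\{t:\ sR^{i}t\}$.
A {\em path}\/ is a finite or infinite sequence $v_{0}Rv_{1}R\ldots$
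A point is {\em $d$-deep}\/ if it is the end of a path of length $d$.
For a subset $Y$ of a preorder, $\up Y$ and $\dn Y$ are its upward and downward closures.
It is an {\em upset}\/ if $\up Y=Y$.

\section{Syntax and semantics}\label{s:syntax}

\subsection{Formulas, frames and models}

{\em Basic formulas}\/ are built from atoms by means of $\imp$, $\coimp$, $\top$, $\bot$, $\vee$, $\wedge$, $\lozenge$, $\square$, $\blacklozenge$ and $\blacksquare$.
We abbreviate $A\imp\bot$ by $\neg A$ and $(A\imp B)\wedge(B\imp A)$ by $A\leftrightarrow B$.

A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty set, a preorder and an arbitrary binary relation.
It is {\em serial}\/ if every $R(s)$ is nonempty.
Its upsets form a bounded lattice $\Up(W)$, on which the remaining connectives are interpreted as in~\cite{BG}:
\begin{align*}
a\imp b&=W\setminus\dn(a\setminus b),&a\coimp b&=\up(b\setminus a),\\
\square a&=W\setminus\dn\{t:\ R(t)\not\subseteq a\},&\lozenge a&=\up\{t:\ R(t)\cap a\neq\emptyset\},\\
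\blacklozenge a&=W\setminus\dn\{t:\ R(t)\cap a=\emptyset\},&\blacksquare a&=\up\{t:\ R(t)\subseteq a\}.
\end{align*}
A {\em model}\/ assigns an upset to each atom, and so to each formula.
A point {\em satisfies}\/ a formula if it belongs to this upset, and {\em refutes}\/ it otherwise.
A formula is {\em true}\/ in a model if all points satisfy it.
It is {\em valid}\/ on a class of frames if it is true in all models based on these frames.

Since $\leq$ is reflexive, the following implications hold for every point $x$ and for $Y=R(x)$:
\begin{equation}\label{e:local}
\begin{array}{ll}
x\in\square a\Rightarrow Y\subseteq a,\qquad&Y\cap a\neq\emptyset\Rightarrow x\in\lozenge a,\\
x\in\blacklozenge a\Rightarrow Y\cap a\neq\emptyset,\qquad&Y\subseteq a\Rightarrow x\in\blacksquare a.
\end{array}
\end{equation}

\subsection{First-order connectives}

Let $\Cl$ be a class of frames.
A {\em first-order connective for $\Cl$}\/ is a first-order formula $\chi(x)$ in the symbols $=$, $\leq$, $R$ and unary predicates $P_{1},\ldots,P_{n}$ which defines an upset in every frame in $\Cl$ whenever $P_{1},\ldots,P_{n}$ are interpreted by upsets.
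It determines an $n$-ary operation on $\Up(W)$.
All basic connectives are of this kind.

\subsection{Calculi}

A {\em finite calculus for $\Cl$}\/ consists of finitely many first-order connectives for $\Cl$, called {\em auxiliary,} and finitely many rules in the enlarged language.
A rule has a conclusion and finitely many premises, and an axiom is a rule without premises.
We require that the conclusion be true in every model, based on a frame in $\Cl$, in which the premises are true.
Derivations use substitution instances of the rules.
The {\em size}\/ of the calculus is the least $\nu\geq2$ bounding the arities of its connectives and the number of subformulas of each of its rules.

The calculus is {\em complete}\/ if it derives all basic formulas valid on $\Cl$.
The class $\Cl$ is {\em finitizable}\/ if it has a complete finite calculus.
It is {\em finitely axiomatizable}\/ if it has one without auxiliary connectives.\footnote{The logics of~\cite{BG} consist of signed formulas.
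When $(+,A)$ is read as $A$ and $(-,A)$ as $\neg A$, their rules preserve truth in models.
Hence, finite axiomatizability in the sense of~\cite{BG} implies finite axiomatizability in the present sense.}

\section{Horn conditions}\label{s:horn}

\subsection{Forks and forests}

A {\em Horn condition}\/ is a sentence $\forall\bar{x}(\alpha_{1}\wedge\ldots\wedge\alpha_{j}\rightarrow\alpha)$, with $j\geq0$, whose atomic formulas are all of the form $R(x,y)$ and whose premises connect all its variables into one undirected graph.
Horn conditions hold in all equivalence relations.
They are preserved under intersections, disjoint unions, restrictions and inverse images of relations along arbitrary functions.

{\bf From now on, $\Phi$ denotes a possibly infinite set of Horn conditions.}
A {\em $\Phi$-frame}\/ is a frame whose relation $R$ satisfies $\Phi$.
Let $\Cl_{\Phi}$ be the class of all $\Phi$-frames and $\Cl_{\Phi}^{\ser}$ the class of the serial ones.

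For $d,m,n\in\N$, the {\em fork $(d,m,n)$}\/ is the following Horn condition: if $t$ is $d$-deep, $tR^{m}u$ and $tR^{n}v$ then $uRv$.
Let $E(\Phi)$ be the set of all forks that hold throughout $\Cl_{\Phi}^{\ser}$.
It contains every $(d,0,1)$.
In any $\Phi$-frame, the points from which an infinite path starts, if there are any, form a serial $\Phi$-frame.
Hence, the forks in $E(\Phi)$ can be applied in any $\Phi$-frame when $u$ and $v$ are such points.

We call $\Phi$
\begin{itemize}
\item {\em local}\/ if $m+n\leq1$ for all $(d,m,n)\in E(\Phi)$,
\item {\em graded}\/ if $n=m+1$ for all $(d,m,n)\in E(\Phi)$,
\item {\em uniform}\/ if the forks in $E(\Phi)$ hold throughout $\Cl_{\Phi}$.
\end{itemize}
For transitivity, $E(\Phi)$ consists of the forks $(d,0,n)$ with $n\geq1$.
For Euclideanity, it consists of $(0,0,1)$ and the forks with $d+m\geq1$ and $d+n\geq1$.
Both conditions are uniform, and neither is local or graded.

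A {\em forest}\/ is a disjoint union of rooted trees in which every node has a finite depth.
Two nodes $u,v$ of the same tree are in {\em position $(d,m,n)$}\/ if their last common ancestor, possibly $u$ or $v$, has depth $d$, while $u$ has depth $d+m$ and $v$ has depth $d+n$.
Let $uR_{\Phi}v$ mean that $u$ and $v$ lie in the same tree and their position is in $E(\Phi)$.
This relation includes the child relation.

\begin{proposition}\label{p:forest}
On every forest, $R_{\Phi}$ satisfies $\Phi$.
\end{proposition}
\begin{proof}
By preservation under disjoint unions and restrictions, it suffices to consider a tree without leaves.
Let $R'$ be the least relation on it that includes the child relation and satisfies $\Phi$.
Since $R'$ is serial, $R_{\Phi}\subseteq R'$.

Conversely, let $uR'v$, with $u,v$ in position $(d,m,n)$.
In a serial $\Phi$-frame, let $t$ be $d$-deep, $tR^{m}u'$ and $tR^{n}v'$.
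Map the branches leading to $u$ and $v$ onto the given paths leading to $u'$ and $v'$.
By seriality, this map extends to a homomorphism from the child relation to $R$.
The inverse image of $R$ satisfies $\Phi$, so it includes $R'$.
Hence, $u'Rv'$.
Thus, $(d,m,n)\in E(\Phi)$.
\end{proof}

\begin{proposition}\label{p:criterion}
\begin{enumerate}
\item $\Phi$ is graded if and only if it holds in the successor relation on $\N$,
\item $\Phi$ is graded and local if and only if it holds in the child relation of the infinite binary tree.
\end{enumerate}
\end{proposition}
\begin{proof}
Both relations are serial.
The first satisfies only the forks with $n=m+1$, and the second only the forks $(d,0,1)$.
This gives the implications from right to left.
For the converses, apply Proposition~\ref{p:forest} to a single infinite branch and to the binary tree.
\end{proof}

\subsection{Foldings}

Unless $\Phi$ is graded and not local, finitely many powers of $R$ are enough to describe $E(\Phi)$.

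\begin{proposition}[Folding Property]\label{p:folding}
Suppose $\Phi$ is local or not graded.
There exist integers $k,\ell\geq1$ and a function $i\mapsto[i]$ from $\N$ to $\{0,\ldots,\ell\}\cup\{\infty\}$ such that
\begin{enumerate}
\item $[i]=i$ for $i\leq\ell$, and $[[i]+1]=[i+1]$ for all $i$, where $[\infty+1]=\infty$,
\item if $[\ell+1]\neq\infty$ then $R^{\ell+1}\subseteq R^{[\ell+1]}$ in all frames satisfying the forks in $E(\Phi)$,
\item if $(d,m,n)\in E(\Phi)$ then $[m]$ and $[n]$ are finite and $(\min(d,k),[m],[n])\in E(\Phi)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Notice that $E(\Phi)$ is closed under increasing $d$.
If $\Phi$ is local, at most three pairs $(m,n)$ occur in $E(\Phi)$.
Take $\ell=1$, $[i]=\infty$ for $i\geq2$, and $k$ so large that each of these pairs occurs with $d=k$.

Now suppose $\Phi$ is neither local nor graded.
\begin{claim}
$E(\Phi)$ contains a fork $(d_{0},0,g+1)$ with $g\geq1$.
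\end{claim}
\begin{proof}
Let $\Delta$ be the set of all integers $\alpha$ for which there is $i_{0}\geq|\alpha|$ such that $v_{i}Rv_{i+\alpha}$ for all $i\geq i_{0}$ and all infinite paths $v_{0}Rv_{1}R\ldots$ in serial $\Phi$-frames.
It suffices to find an element of $\Delta$ greater than $1$.
We have $1\in\Delta$.
Moreover, if $(d,m,n)\in E(\Phi)$ and $\alpha,\beta\in\Delta$ then $n\beta-m\alpha\in\Delta$, because $v_{i}R^{m}v_{i+m\alpha}$ and $v_{i}R^{n}v_{i+n\beta}$ for large $i$.
Since $\Phi$ is not graded, $\Delta$ therefore contains some $\alpha\neq1$, and we may assume $\alpha\leq0$.
Take $(d,m,n)\in E(\Phi)$ with $m+n\geq2$.
If $m=0$ then $n\in\Delta$ and we are done.
Otherwise, $\gamma=n\alpha-m$ is a negative element of $\Delta$.
Then $n-m\gamma\in\Delta$ and $n-m\gamma\geq n+m\geq2$.
\end{proof}
This fork implies $R^{i+g}\subseteq R^{i}$ for all $i>d_{0}$.
Write $i\preceq j$ if either $i=j$, or $d_{0}<i\leq j$ and $g$ divides $j-i$.
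Then $E(\Phi)$ is upward closed in the product of $\leq$, $\preceq$ and $\preceq$.
Since $\preceq$ is a finite union of well-ordered chains, Dickson's Lemma shows that $E(\Phi)$ is generated by finitely many minimal elements.
Choose $k>d_{0}$ greater than all their coordinates, and let $\ell=k+g-1$.
For $i>\ell$, let $[i]$ be the number in $\{k,\ldots,\ell\}$ congruent to $i$ modulo $g$.
Items~1 and~2 are immediate.
A minimal element below $(d,m,n)$ is also below $(\min(d,k),[m],[n])$, which gives Item~3.
\end{proof}

\section{The limits of four connectives}\label{s:four}

\subsection{A test for incompleteness}

A triple $(A,B,C)$ of basic formulas is {\em $\Phi$-impossible}\/ if no model based on a $\Phi$-frame has a point $s$ that satisfies $B$ and refutes $C$ while all points in $\bigcup_{i\in\N}R^{i}(s)$ satisfy $A$.

\begin{proposition}\label{p:test}
Consider a finite calculus of size $\nu$ for a class $\Cl\subseteq\Cl_{\Phi}$.
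It is not complete if there is an algebra $\Al$ for its language such that
\begin{enumerate}
\item for every set $D$ of at most $\nu$ elements of $\Al$, there are a frame in $\Cl$ and a function $\eta:\Al\longrightarrow\Up(W)$ which commutes with every connective on arguments from $D$ and sends only $\top$ to $W$,
\item for some $\Phi$-impossible triple $(A,B,C)$ and some assignment in $\Al$, the value of $A$ is $\top$ and the value of $B\imp C$ is not.
\end{enumerate}
\end{proposition}
\begin{proof}
Given a rule and an assignment in $\Al$, apply Item~1 to the set of values of the subformulas of the rule.
Composing the assignment with $\eta$ gives a model in which such a subformula is true exactly when its value in $\Al$ is $\top$.
Hence, the rule preserves the value $\top$.
Thus, derivable formulas always have the value $\top$.

If $s$ satisfies $\square^{i}A$ then all points in $R^{i}(s)$ satisfy $A$.
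By first-order compactness, there is therefore $r$ such that $A\wedge\square A\wedge\ldots\wedge\square^{r}A\imp(B\imp C)$ is valid on $\Cl_{\Phi}$.
By Item~1, $\square\top=\top\wedge\top=\top$ in $\Al$, and $\top\imp a=\top$ only if $a=\top$.
By Item~2, this valid formula is not derivable.
\end{proof}

\subsection{Systems}

A {\em system}\/ on a finite poset $X$ is a set $\Ns$ of pairs $(x,Y)$ with $x\in X$ and $Y\subseteq X$.
It determines operations on $\Up(X)$ by the clauses of Section~\ref{s:syntax}, the members of $\Ns$ playing the role of the pairs $(t,R(t))$.
For instance, $\blacksquare a=\up\{x:\ (x,Y)\in\Ns$ for some $Y\subseteq a\}$.

A pair $(x,Y)$ is {\em harmless for $a$}\/ if the implications~(\ref{e:local}) hold.
Members of $\Ns$ are harmless for all upsets.
Adding to $\Ns$ pairs that are harmless for $a$ does not change $\lozenge a$, $\square a$, $\blacklozenge a$ and $\blacksquare a$.
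The following conditions together imply that $(x,Y)$ is harmless for all upsets:
\begin{itemize}
\item[$(\square)$] each element of $Y$ belongs to $Y'$ for some $(x',Y')\in\Ns$ with $x'\geq x$,
\item[$(\lozenge)$] $Y\subseteq\dn Y'$ for some $(x',Y')\in\Ns$ with $x'\leq x$,
\item[$(\blacklozenge)$] $Y'\subseteq\dn Y$ for some $(x',Y')\in\Ns$ with $x'\geq x$,
\item[$(\blacksquare)$] $Y'\subseteq\up Y$ for some $(x',Y')\in\Ns$ with $x'\leq x$.
\end{itemize}

The {\em block}\/ of a set $Y$ is $\{(x,Y):\ x\in Y\}$.
Suppose $\Ns$ is a union of blocks of sets that cover $X$.
Preorder $\Ns$ by first components, and relate two pairs when their second components are equal.
We obtain a frame whose relation $R$ is an equivalence relation, and $a\mapsto\{(x,Y)\in\Ns:\ x\in a\}$ is an isomorphism from $\Up(X)$ to its algebra of upsets.

\subsection{Conditions that are not local}

\begin{proposition}\label{p:return}
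Let $(d,m,n)\in E(\Phi)$ with $m+n\geq2$.
In a $\Phi$-frame, let $P$ be a set each of whose points has a successor in $P$, and let $v_{0}Rv_{1}R\ldots$ be an infinite path starting at a $d$-deep point of $P$.
For infinitely many $i$, $v_{i}$ has a successor or a predecessor in $P$.
\end{proposition}
\begin{proof}
Infinite paths start at all the points involved, and successors of $d$-deep points are $d$-deep.
If $m=0$ then $v_{0}Rv_{i}$ implies $v_{0}Rv_{i+n-1}$.
If $m,n\geq1$ and $v_{i}$ has a successor in $P$ then $R^{n}(v_{i})$ meets $P$, so $v_{i+m}$ has a successor in $P$.
Finally, let $n=0$ and let $tRv_{i}$ for some $d$-deep $t\in P$.
Then $v_{i+m-1}Rt$.
Choose $t'\in P\cap R^{m-1}(t)$.
Then $v_{i+m-1}R^{m}t'$, so $t'Rv_{i+m-1}$.
In each case, we conclude by induction.
\end{proof}

\begin{proposition}\label{p:four}
Suppose $\Phi$ is not local.
Let $\Cl\subseteq\Cl_{\Phi}$ contain all finite frames in which $R$ is an equivalence relation.
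Then $\Cl$ is not finitely axiomatizable.
\end{proposition}
\begin{proof}
Consider a finite calculus for $\Cl$ of size $\nu$ without auxiliary connectives, and let $N>2^{5\nu}$.
Let $X$ consist of $y_{0},\ldots,y_{N}$, $z_{1},\ldots,z_{N+1}$, $w$, $e^{-}$, $e$ and $e^{+}$, with the order generated by
\[
y_{h}<w\ \ (0\leq h\leq N),\qquad y_{h}<z_{h}\ \ (1\leq h\leq N),\qquad e^{-}<e<e^{+}.
\]
Let $B_{h}=\{y_{h},z_{h+1},w,e^{+}\}$ for $0\leq h\leq N$, and $M=\dn\{w,e\}$.
Let $\Ns$ consist of the blocks of $\{e^{-}\},B_{0},\ldots,B_{N}$ and the three pairs $(w,M)$, $(e^{-},M)$ and $(e,M)$.
We apply Proposition~\ref{p:test} to the resulting algebra $\Up(X)$.

\begin{claim}
Item~1 of Proposition~\ref{p:test} holds.
\end{claim}
\begin{proof}
Given $D$, choose $1\leq i<j\leq N$ such that $z_{i}$ and $z_{j}$ belong to the same sets among $a$, $\lozenge a$, $\square a$, $\blacklozenge a$ and $\blacksquare a$, for all $a\in D$.
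We turn $\Ns$ into a union of blocks in three steps, none of which changes these sets.

First, add the block of $B'=\{y_{j-1},z_{i},w,e^{+}\}$.
Its pairs come from those of the block of $B_{j-1}$ by replacing $z_{j}$ with $z_{i}$.
Hence, they are harmless for all $a\in D$.

Second, add the block of $Y=\{y_{i},\ldots,y_{j-1},w,e^{-},e\}$.
We have $\dn Y=M$, and every $x\in Y$ lies below $w$ or $e$.
This gives $(\square)$ and $(\blacklozenge)$ for $(x,Y)$.
Condition $(\lozenge)$ is witnessed by $B_{h}$ if $x=y_{h}$, and by $M$ otherwise.
Condition $(\blacksquare)$ is witnessed by $B_{h}$ if $x=y_{h}$ with $h<j-1$, by $B'$ if $x\in\{y_{j-1},w\}$, and by $\{e^{-}\}$ if $x\in\{e^{-},e\}$.

Third, delete the three pairs $(x,M)$.
They are harmless in the remaining system.
Indeed, $(x,Y)$ witnesses $(\lozenge)$, $(\blacklozenge)$ and $(\blacksquare)$.
As for $(\square)$, the points $w$, $e^{-}$ and $e$ are in $Y$, and each $y_{h}$ is in $B_{h}$, which contains a point above $x$.

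What remains is a union of blocks of sets that cover $X$.
The associated frame is in $\Cl$.
\end{proof}

Let $A$ be the conjunction of the formulas
\[
p\imp\blacklozenge p,\qquad q\imp\blacklozenge q,\qquad p\wedge\lozenge q\imp q,\qquad q\imp\square(p\imp q),
\]
\[
p\imp\blacklozenge\neg\blacksquare r_{0},\qquad\blacksquare r_{h+1}\imp r_{h}\vee q\ \ (0\leq h\leq N),\qquad r_{N+1}\vee q.
\]
Assign $\{e,e^{+}\}$ to $p$, assign $\{z_{1},\ldots,z_{N+1},e^{+}\}$ to $q$, and assign to $r_{h}$ the complement of the set of all $y_{i}$ and $z_{i}$ with $i\geq h$.
In the original system,
\begin{gather*}
\lozenge q=(p\imp q)=X\setminus\{e^{-},e\},\qquad\blacklozenge q=\square(p\imp q)=q,\\
\blacksquare r_{0}=\{e^{-},e,e^{+}\},\qquad\blacklozenge p=\blacklozenge\neg\blacksquare r_{0}=X\setminus\{e^{-}\}.
\end{gather*}
The points outside $r_{h}\cup q$ are the $y_{i}$ with $i\geq h$.
They are outside $\blacksquare r_{h+1}$, since $z_{i+1}\in B_{i}$.
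Hence, $A$ has the value $X$ and $p\imp q$ does not.

\begin{claim}
$(A,p,q)$ is $\Phi$-impossible.
\end{claim}
\begin{proof}
Suppose a point $s$ shows otherwise, and consider only the points reachable from $s$.
Let $P$ be the set of those satisfying $p$ and refuting $q$, and $Q$ the set of those satisfying $q$.
By the first four conjuncts and~(\ref{e:local}), no edge joins $P$ and $Q$ in either direction, each point of $P$ has a successor in $P$, and each point of $Q$ has a successor in $Q$.

By the other conjuncts, each point of $P$ reaches in two steps a point refuting $r_{0}$.
For $h\leq N$, a point outside $Q$ refuting $r_{h}$ has a successor refuting $r_{h+1}$.
A point refuting $r_{N+1}$ is in $Q$.
Hence, from each point of $P$ there is an infinite path that eventually stays in $Q$.
Since $P$ contains $d$-deep points for every $d$, this contradicts Proposition~\ref{p:return}.
\end{proof}
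By Proposition~\ref{p:test}, the calculus is not complete.
\end{proof}

\section{Hilbert-style axiomatization}\label{s:hilbert}

\subsection{From universal sentences to calculi}

The following standard argument from the theory of discriminator varieties lets us present axioms as universal sentences about algebras.

\begin{proposition}\label{p:calculus}
Fix finitely many auxiliary connectives for a class $\Cl$.
Suppose that, in all frames in $\Cl$, a formula $\U p$ denotes $W$ when $p$ denotes $W$ and denotes $\emptyset$ otherwise.
Let $T$ be a finite set of universal sentences true in $\Up(W)$ for all frames in $\Cl$.
Some finite calculus for $\Cl$ with these connectives derives every formula that always has the value $\top$ in all models of $T$.
\end{proposition}
\begin{proof}
Take the axioms of intuitionistic propositional logic, modus ponens, the rule from $p$ to $\U p$, the axioms
\[
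\U p\imp p,\quad\U p\imp\U\U p,\quad\neg\U p\imp\U\neg\U p,\quad\U p\vee\neg\U p,\quad\U(p\imp q)\imp(\U p\imp\U q),
\]
and $\bigwedge_{i}\U(p_{i}\leftrightarrow q_{i})\imp(f(\bar{p})\leftrightarrow f(\bar{q}))$ for each connective $f$.
For each sentence in $T$, add the axiom obtained by dropping the quantifiers and replacing each equation $A=B$ with $\U(A\leftrightarrow B)$.
This is a finite calculus for $\Cl$.

In its Lindenbaum algebra, the elements $\U a$ form a Boolean algebra.
If $A$ is not derivable then neither is $\U A$, so some ultrafilter $F$ of this Boolean algebra omits $\U A$.
The relation $\U(a\leftrightarrow b)\in F$ is a congruence.
In the quotient, $A\neq\top$, and $\U a$ is $\top$ for $a=\top$ and $\bot$ otherwise.
Hence, the quotient is a model of $T$.
\end{proof}

\subsection{The auxiliary connectives}

{\bf Until the end of Section~\ref{s:general}, $\Phi$ is local or not graded, and either $\Cl=\Cl_{\Phi}^{\ser}$, or $\Phi$ is uniform and $\Cl=\Cl_{\Phi}$.}
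In both cases, the forks in $E(\Phi)$ hold throughout $\Cl$.
Fix $k$, $\ell$ and $i\mapsto[i]$ as in Proposition~\ref{p:folding}.

A {\em cell}\/ is a difference $a\setminus b$ of two upsets.
In an abstract distributive lattice, it is given by the pair $(a,b)$.
We regard $a$ as the cell $a\setminus\bot$.
The intersection of $a\setminus b$ and $a'\setminus b'$ is $(a\wedge a')\setminus(b\vee b')$.
The inclusion $a\setminus b\subseteq a'\setminus b'$ is expressed by $a\leq a'\vee b$ and $a\wedge b'\leq b$.

An {\em assertion}\/ is an expression $\la\delta;c_{0},\ldots,c_{\ell};c\ra$ where $\delta\leq k$, where $c_{0},\ldots,c_{\ell}$ are cells and where $c$ is either a cell or the symbol $\ast$.
It {\em holds}\/ in a frame if there is a $\delta$-deep point $t$ such that
\begin{itemize}
\item $R^{i}(t)\subseteq c_{i}$ for all $i\leq\ell$,
\item $R(t)$ meets $c$, unless $c=\ast$.
\end{itemize}
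Give the assertion the value $W$ if it holds and $\emptyset$ otherwise.
Each cell counting as two arguments, this defines $2k+2$ first-order connectives.
They are our auxiliary connectives, and $\U p=\neg\la0;\top\setminus p,\top,\ldots,\top;\ast\ra$ is as required in Proposition~\ref{p:calculus}.
In an abstract algebra, an assertion {\em holds}\/ if its value is $\top$.

\subsection{The axioms}

Let $T$ say that the algebra is a nontrivial bi-Heyting algebra, that $\blacklozenge\top=\top$ if $\Cl=\Cl_{\Phi}^{\ser}$, and that $(\mathbf{A}1)$--$(\mathbf{A}6)$ below are true.
In $(\mathbf{A}1)$--$(\mathbf{A}5)$, we assume that $\la\delta;c_{0},\ldots,c_{\ell};c\ra$ holds, $a$ is any element, and ``can be replaced'' means that the resulting assertion holds.
\begin{itemize}
\item[$(\mathbf{A}1)$] $c_{0}\neq\emptyset$, and each cell can be replaced by any cell including it.
\item[$(\mathbf{A}2)$] $c_{0}$ can be replaced by $c_{0}\cap a$, or it can be replaced by $c_{0}\setminus a$.
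\item[$(\mathbf{A}3)$] For all $m,n\leq\ell$ with $(\delta,m,n)\in E(\Phi)$:
\begin{itemize}
\item $c_{m}$ can be replaced by $c_{m}\setminus\square a$, or $c_{n}$ can be replaced by $c_{n}\cap a$,
\item $c_{m}$ can be replaced by $c_{m}\cap\lozenge a$, or $c_{n}$ can be replaced by $c_{n}\setminus a$,
\item if $m=0$ then $c_{n}$ can be replaced by $c_{n}\cap c_{1}$.
\end{itemize}
\item[$(\mathbf{A}4)$] If $c\neq\ast$ then $\la\min(\delta+1,k);c\cap c_{1},c_{[2]},\ldots,c_{[\ell+1]};\ast\ra$ holds, where $c_{\infty}=\top$.
\item[$(\mathbf{A}5)$] If $c_{0}\subseteq\blacklozenge a$ then $c$ can be replaced by $a$.
If $c_{0}\cap\blacksquare a=\emptyset$ then $c$ can be replaced by $\top\setminus a$.
\item[$(\mathbf{A}6)$] Omitted cells being $\top$:
\begin{itemize}
\item if $c_{0}\neq\emptyset$ then $\la0;c_{0};\ast\ra$ holds,
\item if $\lozenge a\not\leq b$ then $\la0;\top\setminus b;a\ra$ holds,
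\item if $\blacksquare a\not\leq b$ then $\la0;\top\setminus b,a;\ast\ra$ holds,
\item if $b\not\leq\square a$ then $\la0;b;\top\setminus a\ra$ holds,
\item if $b\not\leq\blacklozenge a$ then $\la0;b,\top\setminus a;\ast\ra$ holds.
\end{itemize}
\end{itemize}
Thus, $T$ is a finite set of universal sentences.

\begin{proposition}\label{p:sound}
For all frames in $\Cl$, $\Up(W)$ is a model of $T$.
\end{proposition}
\begin{proof}
Let $t$ witness the given assertion.
For $(\mathbf{A}1)$, $(\mathbf{A}2)$ and $(\mathbf{A}5)$, use $t$ again.
For $(\mathbf{A}3)$, we have $R^{m}(t)\times R^{n}(t)\subseteq R$.
Hence, if $R^{m}(t)$ meets $\square a$ then $R^{n}(t)\subseteq a$; if $R^{n}(t)$ meets $a$ then $R^{m}(t)\subseteq\lozenge a$; and if $m=0$ then $R^{n}(t)\subseteq R(t)$.
For $(\mathbf{A}4)$, take $u\in R(t)\cap c$.
By Proposition~\ref{p:folding}, $R^{i}(u)\subseteq R^{i+1}(t)\subseteq c_{[i+1]}$ for $i\leq\ell$.
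Finally, $(\mathbf{A}6)$ follows from the truth conditions.
For instance, if $s\in\lozenge a\setminus b$ then some $t\leq s$ has a successor in $a$, and $t\not\in b$.
\end{proof}

\section{Closed cells and tight assertions}\label{s:cells}

Let $\Al$ be a model of $T$, and let $X$ be the Priestley space of its prime filters, ordered by inclusion~\cite{DP}.
We identify the elements of $\Al$ with the clopen upsets of $X$.
The space $X$ is compact, and $a\imp b=X\setminus\dn(a\setminus b)$ and $a\coimp b=\up(b\setminus a)$~\cite{Wolter}.
Cells of $\Al$ become clopen subsets of $X$.
By $(\mathbf{A}1)$, whether an assertion holds depends only on these subsets.
For $x,y\in X$, let $xSy$ mean that for all $a$ in $\Al$, $x\in\square a$ implies $y\in a$, and $y\in a$ implies $x\in\lozenge a$.

A {\em closed cell}\/ is an intersection of cells.
The sets $\{x\}$, $\up x$ and $\dn x$ are closed cells.
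We now allow closed cells $C_{0},\ldots,C_{\ell}$ in assertions, the last entry $c$ remaining a cell or $\ast$.
Such an assertion {\em holds}\/ if $\la\delta;c_{0},\ldots,c_{\ell};c\ra$ holds for all cells $c_{i}\supseteq C_{i}$.
It is {\em tight}\/ if it holds and no $C_{i}$ can be replaced by a strictly smaller closed cell.

\begin{proposition}\label{p:closed}
$(\mathbf{A}1)$--$(\mathbf{A}5)$ remain true for closed cells.
Moreover, every assertion that holds can be made tight by shrinking $C_{0},\ldots,C_{\ell}$.
\end{proposition}
\begin{proof}
By compactness, a cell that includes the intersection of a downward directed family of closed sets includes a member of the family.
Each $C_{i}$ is the intersection of the directed family of all cells $c_{i}$ including it.
The closed cells in the conclusions of $(\mathbf{A}2)$--$(\mathbf{A}5)$ are finite intersections of the $C_{i}$ and of fixed cells.
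Hence, if such a conclusion fails, it fails for all sufficiently small $c_{i}\supseteq C_{i}$.
The side conditions of $(\mathbf{A}5)$ also pass to all sufficiently small $c_{0}$.
A counterexample with closed cells would therefore give one with cells.
The case of $(\mathbf{A}1)$ is immediate.

By the same compactness property, the coordinatewise intersection of a chain of assertions that hold is an assertion that holds.
Zorn's Lemma gives the second statement.
\end{proof}

\begin{proposition}\label{p:tight}
Let $\la\delta;C_{0},\ldots,C_{\ell};c\ra$ be tight.
Then $C_{0}$ is a singleton.
For all $m,n\leq\ell$ with $(\delta,m,n)\in E(\Phi)$, we have $C_{m}\times C_{n}\subseteq S$, and $C_{n}\subseteq C_{1}$ if $m=0$.
\end{proposition}
\begin{proof}
By $(\mathbf{A}1)$ and $(\mathbf{A}2)$, $C_{0}$ is nonempty and no element of $\Al$ separates two of its points.
By $(\mathbf{A}3)$, for every $a$, either $C_{m}\cap\square a=\emptyset$ or $C_{n}\subseteq a$, and either $C_{m}\subseteq\lozenge a$ or $C_{n}\cap a=\emptyset$.
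This says that $C_{m}\times C_{n}\subseteq S$.
The last part of $(\mathbf{A}3)$ gives the remaining inclusion.
\end{proof}

\section{Canonical model construction}\label{s:canonical}

\subsection{The general case}\label{s:general}

Let $W$ be the set of all finite nonempty sequences $\sigma_{0},\ldots,\sigma_{d}$ of tight assertions such that
\begin{itemize}
\item the first entry of $\sigma_{j}$ is $\min(j,k)$,
\item $C_{i}(\sigma_{j+1})\subseteq C_{[i+1]}(\sigma_{j})$ for all $j<d$ and $i\leq\ell$.
\end{itemize}
Here, $C_{0}(\sigma),\ldots,C_{\ell}(\sigma)$ are the closed cells of $\sigma$, and $C_{\infty}(\sigma)=X$.
The set $W$ is a forest under extension of sequences.
For $t\in W$, let $C_{i}(t)$ refer to the last assertion of $t$, and let the {\em label}\/ $\lambda(t)$ be the point of $C_{0}(t)$.
Let $s\leq t$ if $\lambda(s)\leq\lambda(t)$, and let $R=R_{\Phi}$.

\begin{proposition}\label{p:edges}
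If $uRv$ then $\lambda(u)S\lambda(v)$.
If moreover $u$ is a root then $\lambda(v)\in C_{1}(u)$.
\end{proposition}
\begin{proof}
By induction on $i$, using $[[i]+1]=[i+1]$, the descendants at distance $i$ of any node $t$ have their labels in $C_{[i]}(t)$.
Let $u,v$ be in position $(d,m,n)\in E(\Phi)$, with last common ancestor $t$.
Then $\lambda(u)\in C_{[m]}(t)$ and $\lambda(v)\in C_{[n]}(t)$.
By Proposition~\ref{p:folding}, $(\min(d,k),[m],[n])\in E(\Phi)$.
Both statements now follow from Proposition~\ref{p:tight}, since $t=u$ and $m=0$ when $u$ is a root.
\end{proof}

\begin{proposition}[Existence Properties]\label{p:existence}
Let $a$ be in $\Al$, $t\in W$ and $x\in X$.
\begin{enumerate}
\item If $\lambda(t)\in\blacklozenge a$ then $t$ has a child labelled in $a$.
If $\lambda(t)\not\in\blacksquare a$ then $t$ has a child labelled outside $a$.
\item Some root is labelled $x$.
\item If $x\in\lozenge a$ then some root labelled in $\dn x$ has a child labelled in $a$.
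If $x\not\in\square a$ then some root labelled in $\up x$ has a child labelled outside $a$.
\item If $x\in\blacksquare a$ then some root labelled in $\dn x$ has all its $R$-successors labelled in $a$.
If $x\not\in\blacklozenge a$ then some root labelled in $\up x$ has all its $R$-successors labelled outside $a$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose the last assertion of a node holds when its last entry is a cell $c'$.
Apply $(\mathbf{A}4)$ and make the result tight.
This yields a child labelled in $c'$.
Together with $(\mathbf{A}5)$, this proves Item~1.

By $(\mathbf{A}6)$, $\la0;\{x\};\ast\ra$ holds, and making it tight proves Item~2.

Every cell including $\dn x$ includes $X\setminus b$ for some $b$ with $x\not\in b$.
Every cell including $\up x$ includes some $b$ with $x\in b$.
By $(\mathbf{A}6)$ and $(\mathbf{A}1)$, the four hypotheses in Items~3 and~4 therefore give, respectively,
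\[
\la0;\dn x;a\ra,\qquad\la0;\up x;X\setminus a\ra,\qquad\la0;\dn x,a;\ast\ra,\qquad\la0;\up x,X\setminus a;\ast\ra.
\]
Making these assertions tight produces roots.
The first two have the required children by the observation above.
For the last two, use Proposition~\ref{p:edges}.
\end{proof}

\begin{proposition}\label{p:positive}
If $\Phi$ is local or not graded then $\Cl_{\Phi}^{\ser}$ is finitizable.
If in addition $\Phi$ is uniform then $\Cl_{\Phi}$ is finitizable.
\end{proposition}
\begin{proof}
By Proposition~\ref{p:forest}, $(W,\leq,R)$ is a $\Phi$-frame.
If $\blacklozenge\top=\top$ then every node has a child.
Hence, the frame is in $\Cl$.

Since $\lambda$ is onto and both preserves and reflects the order, $\lambda^{-1}$ is an embedding of bi-Heyting algebras from $\Al$ into $\Up(W)$.
By Proposition~\ref{p:edges} and Item~1 of Proposition~\ref{p:existence}, the implications~(\ref{e:local}) hold for $x=\lambda(t)$ and $Y=\lambda(R(t))$, for every $t\in W$.
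Thus,
\begin{align*}
\lambda^{-1}(\square a)&\subseteq\square\lambda^{-1}(a),&\lozenge\lambda^{-1}(a)&\subseteq\lambda^{-1}(\lozenge a),\\
\lambda^{-1}(\blacklozenge a)&\subseteq\blacklozenge\lambda^{-1}(a),&\blacksquare\lambda^{-1}(a)&\subseteq\lambda^{-1}(\blacksquare a).
\end{align*}
Items~3 and~4 of Proposition~\ref{p:existence} give the converse inclusions.
Consequently, every basic formula valid on $\Cl$ always has the value $\top$ in $\Al$.
As $\Al$ was an arbitrary model of $T$, Propositions~\ref{p:calculus} and~\ref{p:sound} provide a complete finite calculus.
\end{proof}

\subsection{Transitive frames}

For transitive frames, we can use fewer connectives and obtain a stronger conclusion.
Let $\la c_{0},c_{1}\ra$ have the value $W$ if $R(t)\subseteq c_{1}$ for some $t\in c_{0}$, and the value $\emptyset$ otherwise.
This is a single first-order connective with four arguments.

\begin{proposition}\label{p:five}
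The class of all transitive frames has a finite calculus, with $\la\cdot,\cdot\ra$ as its only auxiliary connective, which derives all valid formulas of the enlarged language.
\end{proposition}
\begin{proof}
Take $\U p=\neg\la\top\setminus p,\top\ra$.
Let $T'$ say that the algebra is a nontrivial bi-Heyting algebra, that $\square$ preserves finite meets, that $\lozenge$ preserves finite joins, that $\la\cdot,\cdot\ra$ takes only the values $\top$ and $\bot$, and that the following are true.
\begin{itemize}
\item[$(\mathbf{T}1)$] $\la\cdot,\cdot\ra$ is monotone in both cells, and $\la c_{0},\top\ra$ holds if and only if $c_{0}\neq\emptyset$.
\item[$(\mathbf{T}2)$] If $\la c_{0},c_{1}\ra$ holds then so does $\la c_{0}\cap a,c_{1}\ra$ or $\la c_{0}\setminus a,c_{1}\ra$.
\item[$(\mathbf{T}3)$] If $\la c_{0},c_{1}\ra$ holds and $c_{0}\subseteq\square b\setminus\lozenge b'$ then $\la c_{0},c_{1}\cap(b\setminus b')\ra$ holds.
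\item[$(\mathbf{T}4)$] If $\la c_{0},c_{1}\ra$ holds and $c$ is $a$ or $\top\setminus a$ then $\la c_{0},c_{1}\setminus c\ra$ or $\la c_{1}\cap c,c_{1}\ra$ holds.
\item[$(\mathbf{T}5)$] $\la\top\setminus b,a\ra$ holds if and only if $\blacksquare a\not\leq b$, and $\la b,\top\setminus a\ra$ holds if and only if $b\not\leq\blacklozenge a$.
\item[$(\mathbf{T}6)$] Let $c=b\setminus b'$.
If $\la c\cap a,c\ra$ fails then $\lozenge a\leq(\square b\coimp\lozenge a)\vee\lozenge b'$.
If $\la c\setminus a,c\ra$ fails then $\square b\wedge(\lozenge b'\imp\square a)\leq\square a$.
\end{itemize}
These sentences are true for transitive frames.
For $(\mathbf{T}4)$, notice that $tRu$ implies $R(u)\subseteq R(t)$.
For the same reason, the hypotheses in $(\mathbf{T}6)$ imply that no point of $\square b\setminus\lozenge b'$ has a successor in $a$, respectively outside $a$, and the inequalities follow.

Let $\Al$ be a model of $T'$.
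Define $X$, $S$ and assertions about closed cells as in Section~\ref{s:cells}.
The proof of Proposition~\ref{p:closed} shows that $(\mathbf{T}1)$--$(\mathbf{T}4)$ extend to closed cells and that either entry of an assertion that holds can be made minimal.
In particular, $\la C_{0},C_{1}\ra$ holds if and only if $\la\{x\},C_{1}\ra$ holds for some $x\in C_{0}$.
The set $S(x)$ is the intersection of the directed family of all $b\setminus b'$ with $x\in\square b\setminus\lozenge b'$.
By $(\mathbf{T}3)$, $\la\{x\},C\ra$ therefore implies $\la\{x\},C\cap S(x)\ra$.

Let $W$ consist of the pairs $(x,C)$ such that $C\subseteq S(x)$ is a closed cell and $\la\{x\},C\ra$ holds.
It contains every $(x,S(x))$.
Put $\lambda(x,C)=x$, preorder $W$ by these labels, and let $(x,C)R(y,C')$ if $y\in C$ and $C'\subseteq C$.
Then $R$ is transitive.
The labels of the successors of $(x,C)$ are the points $y\in C$ for which $\la\{y\},C\ra$ holds.

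\begin{claim}
For every cell $c$, $\la\{x\},c\ra$ holds if and only if some point labelled $x$ has all its successors labelled in $c$.
\end{claim}
\begin{proof}
From left to right, take $(x,c\cap S(x))$.
Conversely, let $(x,C)$ be such a point, and let $C'\subseteq C$ be minimal such that $\la\{x\},C'\ra$ holds.
It suffices to show that $C'\subseteq c$.
If not, writing $c=a\setminus b$, the set $C'$ meets some $c'\in\{b,X\setminus a\}$.
By $(\mathbf{T}4)$ and minimality, $\la C'\cap c',C'\ra$ holds.
Hence, $(x,C)$ has a successor labelled in $c'$: a contradiction.
\end{proof}
Thus, $\lambda^{-1}$ preserves $\la\cdot,\cdot\ra$.
By $(\mathbf{T}5)$, $x\in\blacksquare a$ is equivalent to $\la\dn x,a\ra$, and $x\not\in\blacklozenge a$ is equivalent to $\la\up x,X\setminus a\ra$.
Hence, $\lambda^{-1}$ preserves $\blacksquare$ and $\blacklozenge$ too.

Since $R$-related points have $S$-related labels, it remains to find witnesses for $\lozenge$ and $\square$.
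Let $x\in\lozenge a$.
By compactness and Zorn's Lemma, there is $x'\leq x$ minimal in $\lozenge a$.
Suppose $(x',S(x'))$ has no successor labelled in $a$.
Then $\la S(x')\cap a,S(x')\ra$ fails.
So $\la c\cap a,c\ra$ fails for some $c=b\setminus b'$ with $x'\in\square b\setminus\lozenge b'$.
By $(\mathbf{T}6)$, $x'\in\up(\lozenge a\setminus\square b)$, contrary to minimality.

Dually, let $x\not\in\square a$, and take $x'\geq x$ maximal outside $\square a$.
If $(x',S(x'))$ had no successor labelled outside $a$ then the second inequality of $(\mathbf{T}6)$ would hold for some $b,b'$ with $x'\in\square b\setminus\lozenge b'$.
By maximality, $x'\in\lozenge b'\imp\square a$, whence $x'\in\square a$: a contradiction.

Consequently, $\lambda^{-1}$ is an embedding for the enlarged language, and Proposition~\ref{p:calculus} applies.
\end{proof}

\section{Graded conditions}\label{s:graded}

{\bf In this section, $\Phi$ is graded and $\Cl_{\Phi}^{\ser}\subseteq\Cl\subseteq\Cl_{\Phi}$.}
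To apply Proposition~\ref{p:test}, we must now interpret arbitrary first-order connectives in an abstract algebra.
We will evaluate each operation in a frame chosen according to its arguments, and prove that the choice does not matter.

\subsection{Plans and their frames}

Let $X$ be a finite nonempty set of {\em labels.}
A {\em run}\/ is an infinite sequence of nonempty subsets of $X$.
A {\em plan}\/ is a finite family of runs in which every label occurs.
A {\em stage}\/ is a position in one of these runs.
We view a plan as a graph whose vertices are the labels and the stages.
Each stage is {\em incident}\/ with the labels in its set, incidence being symmetric, and it has an {\em arrow}\/ to the next stage of its run.

Unfold this graph into trees as follows.
Each copy of a vertex $v$ is incident with $\aleph_{0}$ copies of each vertex incident with $v$.
Each copy of a stage has exactly one outgoing arrow, to a copy of the next stage.
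It has exactly one incoming arrow, from a copy of the previous stage, unless there is no previous stage.
The {\em unfolding}\/ of the plan consists of $\aleph_{0}$ such trees grown from each vertex.

The points of the {\em frame of the plan}\/ are the incident pairs $(y,z)$ of the unfolding, where $y$ is a copy of a label and $z$ is a copy of a stage.
Let $(y,z)\leq(y',z')$ if $y=y'$, and $(y,z)R(y',z')$ if there is an arrow from $z$ to $z'$.
The relation $R$ is serial.
It is an inverse image of a disjoint union of copies of the successor relation on $\N$.
By Proposition~\ref{p:criterion}, the frame is in $\Cl$.
For $a\subseteq X$, let $\eta(a)$ be the upset of all $(y,z)$ such that $y$ is a copy of a label in $a$.

Given a tuple $\bar{a}$ of subsets of $X$, we define {\em types}\/ of vertices of the plan.
The $0$-type of $v$ says whether $v$ is a label or a stage and which entries of $\bar{a}$ contain it.
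Its $(r+1)$-type consists of its $0$-type, the set of $r$-types of the vertices incident with it, and the $r$-types of the next and the previous stage, when these exist.

\begin{proposition}[Locality Property]\label{p:locality}
For every finite set of first-order connectives for $\Cl$, there is $\rho\in\N$, independent of $X$ and of the plan, with the following property.
For each $f$ in this set, whether a point belongs to $f(\eta(\bar{a}))$ depends only on the $\rho$-type of its label and on the set of $\rho$-types occurring in the plan.
\end{proposition}
\begin{proof}
The frame is first-order interpretable in the unfolding, by formulas that do not depend on the plan.
Since $f(\eta(\bar{a}))$ is an upset, membership of $(y,z)$ in it depends only on $y$.
It is therefore expressed by a fixed first-order formula about $y$ in the unfolding, whose signature has incidence, arrows, and unary predicates for the $0$-types.

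By Gaifman's Theorem~\cite{Gaifman}, every first-order formula about $y$ in a relational signature is equivalent to a Boolean combination of formulas about a ball of bounded radius around $y$ and of sentences of the form ``there are $j$ vertices, pairwise more than $2r$ apart, whose balls of radius $r$ satisfy $\psi$''.
Let $\rho$ bound all the radii needed.
Each ball recurs in infinitely many trees of the unfolding.
Hence, these sentences depend only on which balls of radius $\rho$ occur, up to isomorphism.

It remains to see that the $r$-type of $v$ determines the ball of radius $r$ around a copy of $v$.
This follows by induction on $r$, carried out simultaneously for the balls from which the branch along one arrow at the centre has been removed.
Removing one branch along an incidence changes nothing, since every such branch occurs $\aleph_{0}$ times.
\end{proof}

\subsection{No finite set of connectives is enough}

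\begin{proposition}\label{p:negative}
If $\Phi$ is graded and not local then no class $\Cl$ with $\Cl_{\Phi}^{\ser}\subseteq\Cl\subseteq\Cl_{\Phi}$ is finitizable.
\end{proposition}
\begin{proof}
Take $(d,m,m+1)\in E(\Phi)$ with $m\geq1$.
Consider a finite calculus for $\Cl$ of size $\nu$.
Let $\rho$ be given by Proposition~\ref{p:locality} for all its connectives, basic and auxiliary.
Put $L=2\rho+2$ and choose $N>2^{\nu L}$.
Let $X$ consist of the labels
\[
o_{0},\ldots,o_{d},\qquad x_{j,i}\ \ (1\leq j\leq N,\ 1\leq i\leq L),\qquad y_{j,h}\ \ (1\leq j\leq N,\ 1\leq h<N).
\]
Think of $j$ as a pigeon that crosses $L$ columns and then settles in a hole $h$.
For $Z\subseteq\{1,\ldots,N\}$, write $Z_{i}=\{x_{j,i}:\ j\in Z\}$.
The labels $x_{j,i}$ and the stages with a set of the form $Z_{i}$ are said to be {\em in column $i$.}

For each nonempty proper subset $Z$ of $\{1,\ldots,N\}$ and each injection $\pi:Z\longrightarrow\{1,\ldots,N-1\}$, there is a {\em regular run}\/ $Z_{1},\ldots,Z_{L},F,F,F,\ldots$, where $F=\{y_{j,\pi(j)}:\ j\in Z\}$.
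For each $j$, there is a {\em special run.}
It begins with $\{o_{0}\},\ldots,\{o_{d}\}$, contains all $N$ pigeons in columns $1,\ldots,\rho+1$, and from column $\rho+2$ on coincides with a chosen regular run for $Z=\{1,\ldots,N\}\setminus\{j\}$.
Its stages from column $\rho+2$ on are {\em late,} and each of them has a {\em counterpart}\/ in this regular run.

Let $H_{j}$ be the plan made of all regular runs and the special run for $j$.
All vertices other than the late stages are regarded as common to $H_{1},\ldots,H_{N}$.

Let $\bar{a}$ be a tuple of at most $\nu$ subsets of $X$.
Two pigeons $j,j'$ are {\em twins}\/ if, for all $i\leq L$, the labels $x_{j,i}$ and $x_{j',i}$ belong to the same entries of $\bar{a}$.
The plan $H_{j}$ is {\em good for $\bar{a}$}\/ if $j$ has a twin other than itself.
There are fewer than $N$ classes of twins, so good plans exist.

The {\em profile}\/ of a vertex in column $i$ records $i$, whether the vertex is a label or a stage, and the set of classes of twins represented in it.
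In a good plan, the special run represents all classes in every column.

\begin{claim}\label{c:middle}
If $r<i\leq L-r$ then vertices in column $i$ with the same profile have the same $r$-type, even if they are taken from different good plans.
\end{claim}
\begin{proof}
By induction on $r$.
The case $r=0$ follows from the definition of twins.
For the step, it suffices to check that the profile of a vertex in column $i$, where $1<i<L$, determines the profiles of its neighbours.

A stage is incident with labels from exactly the classes it represents, and the next and previous stages represent the same classes.
A label $x_{j,i}$ is incident with stages representing exactly those sets of classes that contain the class of $j$.
Indeed, given such a set, choose one pigeon from each of its classes, including $j$.
This yields a proper subset $Z$, and hence a regular run.
\end{proof}

\begin{claim}\label{c:same}
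Let $r\leq\rho$.
Each common vertex has the same $r$-type in all good plans.
In a good plan, each late stage has the $r$-type of its counterpart.
\end{claim}
\begin{proof}
By induction on $r$, the case $r=0$ being trivial.
For the stages of the special run in columns $\rho+1$ and $\rho+2$, apply Claim~\ref{c:middle}.
Every other common stage has the same neighbours in all plans, and these are common.
Every other late stage is incident with the same labels as its counterpart, and its previous and next stages are late.
Finally, a label is incident with the same common stages in all plans.
If it is also incident with a late stage then it is incident with its counterpart, so the late stage contributes no new type.
In these three cases, the induction hypothesis applies.
\end{proof}

We now define an algebra $\Al$ on the powerset of $X$.
For a connective $f$ and arguments $\bar{a}$, let $f(\bar{a})$ be the set $b\subseteq X$ such that $\eta(b)=f(\eta(\bar{a}))$ in the frame of a plan good for $\bar{a}$.
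By Proposition~\ref{p:locality}, such a set exists.
By the same proposition and Claim~\ref{c:same}, it does not depend on the good plan.
A plan that is good for a list of the elements of a set $D$ is good for all tuples from $D$.
Hence, Item~1 of Proposition~\ref{p:test} holds.

Use the labels as atoms, and let $A$ be the conjunction of all formulas
\[
o_{i}\imp\blacklozenge o_{i+1}\ \ (i<d),\qquad o_{d}\imp\blacklozenge x_{j,1},\qquad x_{j,i}\imp\blacklozenge x_{j,i+1}\ \ (i<L),
\]
\[
x_{j,L}\imp\blacklozenge\bigvee_{h}y_{j,h},\qquad y_{j,h}\imp\blacklozenge y_{j,h},\qquad\neg(y_{j,h}\wedge\lozenge y_{j',h})\ \ (j\neq j').
\]
In $\Al$, assign to each label its singleton.
Since $\leq$ is an equivalence relation in the frame of a plan, the propositional connectives of $\Al$ are the classical ones.
A label is in $\blacklozenge a$ if, in a plan good for $a$, every stage incident with it is followed by a stage whose set meets $a$.
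It is in $\lozenge a$ if some such stage is.

The pigeon $j$ has no other twin with respect to $\{x_{j,i+1}\}$, so a plan good for this set does not drop $j$.
Hence, $x_{j,i}\imp\blacklozenge x_{j,i+1}$ has the value $X$.
The other conjuncts have the value $X$ whichever plan is used.
Thus, $A$ has the value $X$, whereas $o_{0}\imp\bot$ does not.

\begin{claim}
$(A,o_{0},\bot)$ is $\Phi$-impossible.
\end{claim}
\begin{proof}
Suppose a point $s$ shows otherwise.
Some $t\in R^{d}(s)$ satisfies $o_{d}$.
For each $j$, there are a hole $h$ and an infinite path from $t$ whose points eventually all satisfy $y_{j,h}$.
Two pigeons $j\neq j'$ receive the same hole $h$.
Let $t=u_{0}Ru_{1}R\ldots$ and $t=v_{0}Rv_{1}R\ldots$ be their paths.

We have $u_{0}Rv_{1}$.
If $u_{i}Rv_{i+1}$ then $u_{i}R^{m}u_{i+m}$ and $u_{i}R^{m+1}v_{i+m+1}$, so the fork $(d,m,m+1)$ gives $u_{i+m}Rv_{i+m+1}$.
Hence, for a large multiple $i$ of $m$, the point $u_{i}$ satisfies $y_{j,h}\wedge\lozenge y_{j',h}$: a contradiction.
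\end{proof}
By Proposition~\ref{p:test}, the calculus is not complete.
\end{proof}

\section{Classification}\label{s:classification}

We can now state the main result.

\begin{proposition}[Dichotomy]\label{p:dichotomy}
For every set $\Phi$ of Horn conditions, the following are equivalent:
\begin{enumerate}
\item $\Cl_{\Phi}^{\ser}$ is not finitizable,
\item $\Phi$ is graded and not local,
\item $\Phi$ holds in the successor relation on $\N$ and fails in the child relation of the infinite binary tree.
\end{enumerate}
If $\Phi$ is uniform, the same is true with $\Cl_{\Phi}$ in place of $\Cl_{\Phi}^{\ser}$.
For finite $\Phi$, these conditions are decidable.
\end{proposition}
\begin{proof}
The equivalences follow from Propositions~\ref{p:criterion}, \ref{p:positive} and~\ref{p:negative}.
By connectedness, a Horn condition with $j$ variables holds in one of the two trees of Item~3 if and only if it holds in the first $j$ levels of that tree.
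\end{proof}

\begin{proposition}[Horn-Scott-Lemmon conditions]\label{p:hsl}
Let $\Phi$ be a nonempty set of forks $(0,m,n)$ other than the trivial fork $(0,0,1)$.
\begin{enumerate}
\item If $m+n\leq1$ for all of them then $\Cl_{\Phi}^{\ser}$ and $\Cl_{\Phi}$ are finitely axiomatizable.
\item If $n=m+1$ for all of them then neither $\Cl_{\Phi}^{\ser}$ nor $\Cl_{\Phi}$ is finitizable.
\item Otherwise, neither class is finitely axiomatizable, but $\Cl_{\Phi}^{\ser}$ is finitizable.
\end{enumerate}
\end{proposition}
\begin{proof}
Items~2 and~3 follow from Propositions~\ref{p:criterion}, \ref{p:four}, \ref{p:positive} and~\ref{p:negative}.

In Item~1, the only possible conditions are reflexivity and symmetry.
We use the canonical models of~\cite[Section~10]{BG}.
The formulas true in the canonical model of a consistent axiomatic extension of their calculus are exactly its theorems.
This model is serial if $\blacklozenge\top$ is an axiom, and it is reflexive if $\blacksquare p\imp p$ and $p\imp\blacklozenge p$ are.
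This settles the cases without symmetry.

For symmetry, add the valid axioms $p\imp\square\lozenge p$ and $\lozenge\square p\imp p$.
Take the forest of all finite paths of the canonical model, label each path by its last point, and pull back the preorder and the valuation along the labelling.
Relate parents and children in both directions, and add all loops in the reflexive case.
This frame is in the required class.

If $sRt$ in the canonical model then, by the new axioms, $s$ satisfies $A$ whenever $t$ satisfies $\square A$, and $t$ satisfies $\lozenge A$ whenever $s$ satisfies $A$.
Hence, for a path labelled $t$, the set $Y$ of labels of its successors includes $R(t)$, and~(\ref{e:local}) holds for $t$, $Y$ and the truth set $a$ of any formula.
For paths with one point, $Y=R(t)$.
By induction on formulas, every path therefore satisfies the same formulas as its label.
Thus, every non-theorem is refuted on the class.
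\end{proof}

\section{Conclusion}

On serial frames, we have determined the Horn conditions for which finitely many first-order connectives make a complete finite calculus possible.
Several questions are left open.

Without seriality, the edges forced by $\Phi$ may depend on the distance to a point with no successor.
We have avoided this by assuming uniformity, and we do not know whether Proposition~\ref{p:dichotomy} holds for $\Cl_{\Phi}$ for all finite $\Phi$.

The calculi of Proposition~\ref{p:positive} are only shown to be complete for basic formulas.
It would be interesting to know whether, as for transitive frames, the auxiliary connectives can always be chosen so that the calculus is complete for the enlarged language.

Finally, Proposition~\ref{p:hsl} does not cover the local conditions that impose loops or converse edges only from a certain depth on.
On serial frames they are finitizable, but we have not determined which of them need auxiliary connectives.

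\end{document}
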